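# Sparse Obstacles, Long Detours: A Power-law Lower Bound For Safest Routes In Planar Random Mazes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much longer the safest route through a random maze is than the shortest one. The robot moves on a planar eight-neighbor grid under a fixed, square-symmetric motion model, in which it can produce a drift but can suppress no move completely. This includes the $\nu^\star$ navigation automaton with symmetric amortized uncertainty. Cells are blocked independently with a small probability $p$, and the start is more than $N\ge 1/p$ cells from the goal. We prove that, with high probability, every route along which the optimal success probability is positive and never decreases has at least $Np^{-\alpha}$ steps, where $\alpha>0$ is an absolute constant. Shortest routes are asymptotically as short as in an empty workspace, so the relative detour diverges as the obstacles disappear. For $N\le\exp(p^{-1/6})$, the same bound holds with high probability for the executed trajectory of every policy whose success probability is within $\exp(-C/\sqrt p)$ of the optimum.

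*Keywords:* Language Measure; Path Planning; Supervisory Control; Random Obstacles; Percolation

## 1. Introduction & Motivation

The aim of this paper is to quantify the detour that a noisy robot makes when its only objective is to reach the goal without a collision. One might expect little detour in a nearly empty workspace, where an almost straight route is already very safe. We show that the opposite happens.

### 1.1. The $\nu^\star$ Planner & Its Maze Experiment

The $\nu^\star$ algorithm [1] models navigation by a probabilistic automaton, optimizes its language measure, and obtains routes by climbing that measure. Chattopadhyay, Cascone and Ray [2] added uncontrollable moves of total probability $1-\gamma$ to represent execution errors. The optimized measure then encodes the largest achievable probability of reaching the goal.

In a maze of randomly placed obstacles [2, Section 7.4], they observed that the route first lengthens and later shortens as $\gamma$ decreases from $1$. They attributed this to a competition between keeping clear of obstacles and limiting exposure to noise. The experiment suggests a question: *how long can the route become before this competition stops it?*

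### 1.2. Optimal Paths In Disordered Media

The closest earlier work, in rough chronological order, is the following.

- Critical path analysis [3] predicts that transport with exponentially varying local rates is governed by a percolation threshold.
- Numerical studies of strongly disordered edge weights [4, 5] find planar optimal paths of dimension about $1.22$ below a crossover length.
- Rigorous tortuosity bounds are known for fractal percolation [6], for critical percolation and related random curves [7], and for minimal spanning trees [8].
- Damron and Tang [9] proved that geodesics in critical planar first-passage percolation have superlinear length.
- Bilaï Biloa and Pierre-Louis [10] studied time-optimal gridworld policies among random non-lethal traps. By dynamic programming and a weak-control expansion, they found that the policy can change most at low trap density.

The rigorous results above concern paths selected exactly, using prescribed local weights or constraints. A noisy robot cannot select its path. Its risk at a cell depends on where it is trying to go, and its value function solves a nonlinear equation over the whole maze. We know of no earlier proof of a diverging detour for such a control problem in a random maze.

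### 1.3. Focus Of Current Work & Key Contributions

Fix a symmetric motion model with noise in all eight directions (Definition 1). Let the obstacle density $p$ be small, and let the start be more than $N\ge1/p$ cells from the goal.

1. **Planned routes are long.** With high probability, every route that climbs the optimal success probability has at least $Np^{-\alpha}$ steps. The exponent does not depend on the motion model (Proposition 5).
2. **The detour is not a cell-level zigzag.** The bound survives when the route is measured with a ruler of length $p^{-1/2}$, the typical obstacle spacing.
3. **Executed routes are long.** For $N\le\exp(p^{-1/6})$, the bound extends to the trajectories of all policies within $\exp(-C/\sqrt p)$ of optimal. This tolerance is sharp up to the constant $C$ (Remark 3).

For comparison, the shortest route from a typical start $x$ has $(1+o(1))\|x\|_\infty$ steps. The steepest route of the noise-free planner is always within a factor $8$ of the shortest (Proposition 1).

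The main new ingredient is Proposition 2: a cell that can be *left* safely can also be *targeted* safely, and spreading the obstacles apart improves the risk exponent proportionally. Its proof adapts the doubling of variables used for viscosity solutions [11]. We combine it with the crossing theorem of [12] and a dilation coupling of the kind used by Chatterjee [13]. The final multiscale count follows the ideas of [6, 7].

Section 2 sets up the model. Section 3 proves the targeting estimate. Section 4 constructs squares that safest routes cannot enter. Section 5 derives the length bounds, and Section 6 lists what remains open.

## 2. Preliminaries: Noisy Navigation In A Random Maze

### 2.1. Problem Formulation

Cells are points of $\mathbb Z^2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $B(x,k)=\{y\in\mathbb Z^2:\|y-x\|\le k\}$. Let $D=\{-1,0,1\}^2$.

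A *path* has increments in $D$. It is *axial* if it has no diagonal step. A *circuit* is a closed self-avoiding axial path. No path can pass between the inside and the outside of a circuit without visiting it.

**Definition 1 (Motion Model).** A motion model is a finite set of probability distributions on $D$, called actions, such that:

1. for some $a_0>0$, every action $a$ has $a(d)\ge a_0$ for all $d\ne0$;
2. the set is invariant under the symmetries of the square;
3. some action has nonzero mean.

At each step, a policy uses the history to choose an action, and the increment is drawn from that action.

**Remark 1.** In [2], an action is a choice of enabled moves, and
$$a(d)=\tilde\pi(d)+\tfrac{\gamma}{8}\,\mathbf 1\{d\text{ is enabled}\}\qquad(d\neq0).$$
The remaining mass is a self-loop. Definition 1 holds when $0<\gamma<1$ and the uncontrollable probabilities $\tilde\pi(d)$, which sum to $1-\gamma$, are positive and square-symmetric. It also holds for the usual slippery gridworld, where the whole mass $\gamma$ goes to one chosen move.

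**Definition 2 (Random Maze & Uphill Paths).** The goal is the free cell $0$. All other cells of $B(0,2N)$ are blocked independently with probability $p$, and all cells outside it are blocked. Let $\omega$ be the blocked set. Let $u(x)$ be the largest probability, over all policies, of reaching $0$ from $x$ before $\omega$. A path $x_0,\dots,x_n$ is *uphill* if
$$0<u(x_0)\le u(x_1)\le\dots\le u(x_n).$$

At free cells other than the goal, $u(x)=\max_a\sum_d a(d)u(x+d)$. By the maximum principle, every cell with $u>0$ has an uphill path to the goal.

**Remark 2.** The optimized language measure tends to $2u-1$ as the termination probability $\theta$ tends to $0$. In [2], $\theta$ is taken small enough to reproduce the decisions of this limit. Thus $\nu^\star$-paths from cells with $u>0$ are uphill. The recursive step of [2] re-plans only cells of nonpositive measure, which an uphill path starting with $u>1/2$ never visits.

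Throughout, $r=p^{-1/2}$ is sufficiently large, and $C_0=\log(1/a_0)$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the motion model and may change from line to line. An *absolute* constant depends on nothing.

Rotating a nonzero mean through right angles shows that, for every $\xi\in\mathbb R^2$, some action satisfies
$$\sum_d a(d)\,\xi\cdot d\le-c|\xi|.\tag{1}$$

**Lemma 1.** In the empty plane, a robot at a neighbor of $y$ can reach $y$ in a time $\tau$ with $\mathbb P(\tau>n)\le Ce^{-cn}$.

*Proof.* At $z$, use the action given by (1) for $\xi=z-y$. For a small fixed $\mu>0$, the expectation of $e^{\mu|z-y|}$ then contracts by a fixed factor at each step outside a fixed disc around $y$. Return times to this disc therefore have exponential tails. From inside the disc, the robot hits $y$ within a bounded number of steps with probability bounded below. ∎

### 2.2. Two Baselines

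**Proposition 1.**

1. Let $N\ge1/p$ and $N<\|x\|\le3N/2$. Let $1/r\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. With probability $1-O(\varepsilon)$, a free path of at most $(1+\varepsilon)\|x\|$ steps joins $x$ to the goal, and the robot can follow it in $O(N)$ expected steps with collision probability at most $CNe^{-c\varepsilon r}$.
2. For $\gamma=1$, any $\theta\in(0,1)$ and any maze, steepest ascent of the optimized measure reaches the goal in at most $8$ times the least possible number of steps, whenever the goal is reachable.

*Proof.* **Statement 1:** Extend the independent obstacles to all of $\mathbb Z^2$, and tile the plane by blocks of side $k=\lfloor\varepsilon r\rfloor$. Call a block *dirty* if it or one of its eight neighbors contains an obstacle, and *clean* otherwise. Dirty blocks form clusters, with contact at corners allowed.

Blocks whose indices agree modulo $3$ are dirty independently. Hence $n$ given blocks are all dirty with probability at most $(9\varepsilon^2)^{\lceil n/9\rceil}$. At most $C^n$ connected sets of $n$ blocks contain or surround a given block. So the dirty cluster of a given block has mean size $O(\varepsilon^2)$, and
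$$\mathbb P(\text{a given block is in, or is surrounded by, a dirty cluster})=O(\varepsilon^2).\tag{2}$$

Exclude this event for the blocks of $x$ and $0$. Fix a monotone shortest path of the empty grid between these cells. It meets $O(N/k)$ blocks. A dirty cluster of $n$ blocks that it meets can be bypassed along the cluster's outer ring of clean blocks, in $O(kn)$ steps. The total added length has mean $O(\varepsilon^2N)$, so it is at most $\varepsilon N$ with probability $1-O(\varepsilon)$.

The resulting path stays more than $k$ cells from all obstacles and from the outer wall. Applying Lemma 1 to each of its steps gives the time and collision bounds.

**Statement 2:** At a cell $x\neq0$ from which the goal is reachable, the optimized measure satisfies
$$\nu(x)=(1-\theta)\Big[\nu(x)+\tfrac18\sum_{d}\big(\nu(x+d)-\nu(x)\big)^+\Big].$$
Each steepest step therefore multiplies $\nu$ by at least $(1-\theta)^{-1}$. Enabling only the moves of a shortest path, of $n$ steps, shows that
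$$\nu(x)\ge\Big(1+\frac{8\theta}{1-\theta}\Big)^{-n}\ge(1-\theta)^{8n}.$$
Since $\nu\le1$, the claim follows. ∎

## 3. Targeting A Cell Is Almost As Safe As Leaving It

This section is deterministic and involves no goal. Let $R$ be a sufficiently large integer, and let $\omega\subset\mathbb Z^2$ be any blocked set.

**Definition 3 (Local Risks).** The *escape risk* $q_\omega(x)$ is the least probability, starting at $x$, of visiting a blocked cell of $B(x,R)$ before leaving $B(x,R)$.

For a start in $B(x,1)$, consider the least probability of failing to reach $x$ through free cells of $B(x,2R)$, endpoints included. The *targeting risk* $h_\omega(x)$ is the maximum of this quantity over such starts.

These risks depend only on the obstacles in $B(x,R)$ and $B(x,2R)$, respectively. Adding obstacles cannot decrease $q_\omega$.

A robot leaving $x$ may let the noise choose its exit. A robot targeting $x$ must come back after every miss. To compare the two tasks, put
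$$\Lambda_a(\xi)=\log\sum_d a(d)e^{\xi\cdot d},\qquad H(\xi)=\min_a\Lambda_a(\xi).$$
By (1), there is $\xi_0>0$ such that
$$H(\xi)\le-c|\xi|\qquad\text{for }|\xi|\le\xi_0.\tag{3}$$
Set $\xi_1=7C_0$. The Hessian of $\Lambda_a$ is the covariance of a distribution charging all eight moves. It is therefore at least $c_0I$ on $\{|\xi|\le\xi_1\}$, for some $c_0>0$ and all $a$. Define
$$c_2=\tfrac12c_0\xi_0^2,\qquad c_1=\min\{1,c_2/12\},\qquad\delta=R^{-1/4},\qquad L=R^{1/3}.$$

**Lemma 2.** Suppose $q_\omega(x)\le e^{-t}$, where $0\le t\le c_1R/2$. There is a function $V:\mathbb Z^2\to[0,t]$ with the following properties.

1. $V(x)=t$, and $V$ vanishes on $\omega$ and outside $B(x,R/2)$. Its values at neighboring cells differ by at most $C_0$.
2. If $|\xi|\le\xi_1$ and $H(\xi)\ge\delta$, then every cell $z$ starts a path $z_0,\dots,z_n$ with
$$n\le CL,\qquad\xi\cdot(z_n-z)\ge L,\qquad\min_kV(z_k)\ge V(z)-L+c\delta L.$$

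*Proof.* For $z\in B(x,R)$, let $w(z)$ be the least probability of a collision before leaving $B(x,R)$. Put $w=0$ outside this square. At every $z\in B(x,R)$, some action $a_z$ satisfies
$$\sum_da_z(d)\,w(z+d)\le w(z).\tag{4}$$
At free cells this is the optimality equation, and at blocked cells it holds because $w=1$. Define
$$V(z)=\max\big\{0,\ \min\{-\log w(z),\ t-c_1\|z-x\|\}\big\}.$$

**Statement 1:** By (4), $w(z)\ge a_0w(z')$ for neighbors $z,z'$ in $B(x,R)$. All the assertions now follow from the definition of $V$, since $c_1\le1\le C_0$.

**Statement 2:** By (3), $|\xi|>\xi_0$. If $V(z)=0$, a straight path in a suitable coordinate direction works. So assume $V(z)>0$, which implies $z\in B(x,R/2)$.

Choose $a_y$ arbitrarily outside $B(x,R)$. Run an auxiliary walk $(z_k)$ from $z$ that is not stopped by obstacles. At $y$, it takes the step $d$ with probability
$$a_y(d)\exp\big(\xi\cdot d-\Lambda_{a_y}(\xi)\big).$$
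Let $Z_k=\xi\cdot(z_k-z)$. Its increments are at most $2\xi_1$ in size. By strong convexity and $\Lambda_a(0)=0$, their conditional means satisfy
$$\xi\cdot\nabla\Lambda_a(\xi)\ge\Lambda_a(\xi)+\tfrac12c_0|\xi|^2\ge c_2.$$
Let $n$ be the first time that $Z_n\ge L$. Optional stopping gives $\mathbb En\le2L/c_2$. Hence $n\le6L/c_2$ with probability at least $2/3$.

Up to time $6L/c_2$ the walk stays in $B(x,R)$. By (4),
$$w(z_k)\exp\Big(-Z_k+\sum_{j<k}\Lambda_{a_{z_j}}(\xi)\Big)$$
is a nonnegative supermartingale up to that time. With probability at least $2/3$, it never exceeds $3w(z)$. Fix a realization on which both events occur.

For $k\le n$ we have $Z_k\le2\xi_1k$ and $Z_k\le L+2\xi_1$. Consequently
$$-\log w(z_k)\ \ge\ V(z)-\log3-Z_k+\delta k\ \ge\ V(z)-L+\frac{\delta L}{2\xi_1}-O(1).$$
The last term is absorbed because $\delta L=R^{1/12}$. Also,
$$t-c_1\|z_k-x\|\ge V(z)-6c_1L/c_2\ge V(z)-L/2.$$
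These two bounds give the required bound on $V(z_k)$. ∎

**Proposition 2.** Let $1\le\lambda\le2$ and $0\le t\le c_1R/2$. Suppose every cell of $\omega'$ lies within $\|\cdot\|$-distance $2$ of the dilated set $\lambda\omega$. If $q_\omega(x)\le e^{-t}$, then every cell $x'$ with $\|x'-\lambda x\|\le2$ satisfies
$$h_{\omega'}(x')\le\exp\big(-\lambda t+R^{5/6}\big).$$

*Proof.* We build a Lyapunov function by tying the robot to a movable anchor with a weak spring. For a cell $b$, let
$$\Gamma(b)=\min\Big\{\frac nR-\min_iV(b_i)\ :\ b=b_0,\dots,b_n=x\text{ is a path}\Big\}.$$
This function has three properties.

- **(a)** $\Gamma\ge-V$, and $\Gamma(x)=-t$.
- **(b)** Every $b\ne x$ has a neighbor $b'$ with $\Gamma(b')\le\Gamma(b)-1/R$. Take the next cell of a minimizing path.
- **(c)** If a path of $n$ steps leads from $b$ to $b'$, and $V\ge V(b)-m$ along it with $m\ge0$, then $\Gamma(b')\le\Gamma(b)+m+n/R$. Reverse this path and append a minimizing path for $b$.

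By (c), the values of $\Gamma$ at neighbors differ by at most $2C_0$. Put
$$\varepsilon=R^{-1/5},\qquad\kappa=R^{-2/3},\qquad\beta=(1-\varepsilon)\lambda,$$
and define
$$S(v)=\frac{\cosh\kappa v_1+\cosh\kappa v_2}{R},\qquad\Phi(y)=\min_{b\in\mathbb Z^2}\big[\beta\Gamma(b)+S(y-\lambda b)\big].$$
Fix a cell $y$ and a minimizing anchor $b$, and write $v=y-\lambda b$.

**Step 1: The spring is short.** Move $b$ by one cell in coordinate $i$, in the direction of the sign of $v_i$. Minimality and the convexity of $S$ give
$$\frac\kappa R\sinh\big(\kappa(|v_i|-2)\big)\le2C_0.$$
For large $R$, this implies $(\kappa/R)\cosh\kappa v_i\le3C_0$. Hence
$$|\nabla S(v)|\le\kappa S(v)\le6C_0,\qquad\|v\|\le R^{3/4}.\tag{5}$$
Within distance $1/\kappa$ of $v$, the second derivatives of $S$ are at most $3\kappa^2S(v)=O(\kappa)$.

**Step 2: The robot can overcome the slope.** Let $\xi=\nabla S(v)/(1-\varepsilon)$, so that $|\xi|\le\xi_1$. We claim that $H(\xi)<\delta$.

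Otherwise, let $b'$ be the end of the path that Lemma 2 provides from $b$. By (c) and Taylor's formula,
$$\begin{aligned}\beta\Gamma(b')&\le\beta\Gamma(b)+\beta(L-c\delta L)+O(L/R),\\ S(y-\lambda b')&\le S(v)-\beta L+O(\kappa L^2).\end{aligned}$$
Since $\kappa L^2=1$ and $\delta L\to\infty$, this contradicts the minimality of $b$.

It follows that
$$H(\nabla S(v))\le-c\varepsilon|\nabla S(v)|.\tag{6}$$
For $|\xi|\le\xi_0$, this comes from (3). For $|\xi|>\xi_0$, choose $a$ with $\Lambda_a(\xi)<\delta$. Strong convexity gives
$$\Lambda_a\big((1-\varepsilon)\xi\big)\le(1-\varepsilon)(\delta-c_2\varepsilon).$$
Since $\delta=o(\varepsilon)$ and $|\nabla S(v)|\le6C_0$, this gives (6).

**Step 3: A supermartingale away from the target.** Let $U$ be the set of cells with $\|y-\lambda x\|\le1/\kappa$.

Suppose $\|v\|\le1/\kappa$ and $b\ne x$. The move in (b) would lower $\beta\Gamma$ by at least $\beta/R$ and change $S$ by only $O(\kappa/R)$, which is impossible. Therefore $y\notin U$ implies $\|v\|>1/\kappa$, and so $|\nabla S(v)|\ge\kappa S(v)/3$.

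For such $y$, keeping the same anchor gives
$$\Phi(y+d)-\Phi(y)\le\nabla S(v)\cdot d+C\kappa|\nabla S(v)|\qquad(d\in D).$$
Now use (6) and $\kappa=o(\varepsilon)$. At every $y\notin U$, some action satisfies
$$\sum_da(d)\,e^{\Phi(y+d)}\le e^{\Phi(y)}.\tag{7}$$

**Step 4: The failure probability.** Taking the anchor $x$ shows that $\Phi\le1-\beta t$ on $U$ and on the neighbors of its cells.

If $y\in\omega'$, then (5) places $b$ within $R^{3/4}+2$ of $\omega$. Thus $V(b)\le CR^{3/4}$, and (a) gives $\Phi(y)\ge-CR^{3/4}$. If $y\notin B(x',2R)$, then (5) gives $\|b-x\|>R/2$, so $\Phi(y)\ge0$.

Start the robot in $B(x',1)\subset U$. Use the actions (7) outside $U$ and arbitrary actions inside. Stop on meeting $x'$, $\omega'$ or the complement of $B(x',2R)$.

From any cell of $U$, the process stops within $j=\lceil1/\kappa\rceil+2$ steps with probability at least $a_0^j$. So the expected number of steps taken from $U$ is at most $ja_0^{-j}$. Each such step raises the expectation of $e^\Phi$ by at most $e^{1-\beta t}$. At the stopping time, therefore,
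$$\mathbb E\,e^{\Phi}\le(1+ja_0^{-j})\,e^{1-\beta t}.$$
By Markov's inequality, the failure probability is at most $\exp(-\beta t+O(R^{3/4}))$. Finally, $(\lambda-\beta)t\le R^{4/5}$. ∎

## 4. Guarded Squares Via Percolation

From now on, $R=\lceil8C_0r/c_1\rceil$. A *scale* is an even integer $s$ with $2R\le s\le r^{9/8}$.

### 4.1. The Critical Risk Level

In this subsection, every cell of $\mathbb Z^2$ is blocked independently with probability $p$.

**Definition 4.** A cell $x$ is *$t$-safe* if $q_\omega(x)\le e^{-t}$. Let $P_s(t)$ be the probability that an axial path of $t$-safe cells joins $B(0,s)$ to the complement of $B(0,2s)$. The *critical level* $t_s$ is the least nonnegative integer with $P_s(t_s)\le1/2$.

**Lemma 3.** At every scale, $cr\le t_s-1\le4C_0r\le c_1R/2$.

*Proof.* For the upper bound, tile the plane by blocks of side $\lceil3r\rceil$. Each is empty with probability at most $e^{-9}$. In a nonempty block, every cell has $q_\omega\ge a_0^{4r}$, because the noise can carry the robot directly to the obstacle.

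So for $t>4C_0r$, a path counted by $P_s(t)$ uses only empty blocks. It yields a self-avoiding chain of $k=\lceil s/\lceil3r\rceil\rceil$ side-adjacent empty blocks, the first of which meets $B(0,s)$. Hence
$$P_s(t)\le(2k+2)^2\,4^ke^{-9k}<\tfrac12.$$

For the lower bound, use the clean blocks of Proposition 1 with a small fixed $\varepsilon$. By (2) and planar duality, with probability at least $3/4$ an infinite self-avoiding axial path from $0$ stays more than $\lfloor\varepsilon r\rfloor$ cells from $\omega$.

From any of its cells $x$, follow this path using Lemma 1. The robot leaves $B(x,R)$ within $(2R+1)^2$ stages, each with collision probability at most $Ce^{-cr}$. Thus the whole path is $cr$-safe for a suitable $c$, and $P_s(cr)\ge3/4$. ∎

**Definition 5 (Guarded Square).** The square $B(z,s)$ is *guarded* if both of the following hold.

- **(G1)** No axial path of $t_s$-safe cells joins $B(z,s)$ to the complement of $B(z,2s)$.
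- **(G2)** The annulus $B(z,20s)\setminus B(z,10s)$ contains a circuit around $z$ on which $h_\omega\le\exp(-t_s-2\sqrt r)$.

Condition (G1) depends only on the obstacles in $B(z,3s)$. Condition (G2) depends only on those in $B(z,21s)\setminus B(z,9s)$. The two are therefore independent.

We use the following result of Köhler-Schindler and Tassion [12, Theorem 1]. Let $\mathrm{Cross}(m,n)$ be the event that open edges cross $[-m,m]\times[-n,n]$ from left to right.

> For every $\rho\ge1$ there is an increasing homeomorphism $\psi_\rho$ of $[0,1]$ such that, for all $n\ge1$, every bond percolation measure on $\mathbb Z^2$ that is positively associated and invariant under the lattice symmetries satisfies
> $$\mathbb P[\mathrm{Cross}(\rho n,n)]\ge\psi_\rho\big(\mathbb P[\mathrm{Cross}(n,\rho n)]\big).$$

**Proposition 3.** There is an absolute constant $c_*>0$ such that, at every scale, each square is guarded with probability at least $c_*$.

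*Proof.* Take $z=0$. By the definition of $t_s$, (G1) has probability at least $1/2$. It remains to treat (G2).

**Step 1: A circuit of small escape risk.** Call an axial edge open if both its ends are $(t_s-1)$-safe. This percolation is invariant by Definition 1. It is positively associated by Harris's inequality [14], since the edge states are decreasing functions of independent variables.

A path counted by $P_s(t_s-1)>1/2$ crosses $[s,2s]\times[-2s,2s]$, or one of its three rotations, in the short direction. With $n=s/2$, we obtain
$$\mathbb P[\mathrm{Cross}(n,30n)]\ge\mathbb P[\mathrm{Cross}(n,4n)]\ge\tfrac18.$$
So $[-15s,15s]\times[14s,15s]$ and its three rotations are all crossed in the long direction with probability at least
$$2c_3:=\psi_{30}(1/8)^4.$$
On this event, a circuit of $(t_s-1)$-safe cells surrounds $0$ within $\{14s\le\|y\|\le15s\}$. The constant $c_3$ is absolute.

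**Step 2: Dilation.** Put $\eta=c_3r/(86s)$ and $\lambda=1+\eta\le5/4$. Realize $\omega$ as the set of cells whose centered unit squares contain a point of a Poisson process of intensity $-\log(1-p)$. Obtain $\omega'$ in the same way after multiplying all the points by $\lambda$.

Every cell of $\omega'$ is within distance $2$ of $\lambda\omega$. The cells of $\omega'$ are blocked independently with probability $p'=1-(1-p)^{1/\lambda^2}$, and $0\le p-p'\le2\eta p$.

Map the circuit of Step 1 by $y\mapsto(\lfloor\lambda y_1\rfloor,\lfloor\lambda y_2\rfloor)$, filling in each edge of length two. This gives a circuit around $0$ in $B(0,20s)\setminus B(0,10s)$. Each of its cells is within distance $2$ of $\lambda y$ for some $(t_s-1)$-safe cell $y$. By Proposition 2 and Lemma 3, its cells satisfy
$$-\log h_{\omega'}\ \ge\ \lambda(t_s-1)-R^{5/6}\ \ge\ t_s-1+\frac{cr^2}{s}-R^{5/6}\ \ge\ t_s+2\sqrt r.$$
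The last inequality uses $r^2/s\ge r^{7/8}$ and $R=O(r)$. Thus $\omega'$ satisfies (G2) with probability at least $2c_3$.

**Step 3: Returning to density $p$.** On $B(0,21s)$, the relative entropy of the law of $\omega'$ with respect to that of $\omega$ is at most
$$(43s)^2\,\frac{(p-p')^2}{p(1-p)}\le8(43s)^2\eta^2p=2c_3^2.$$
By Pinsker's inequality, the total variation distance is at most $c_3$. Hence $\omega$ satisfies (G2) with probability at least $c_3$. Take $c_*=c_3/2$. ∎

### 4.2. The Success Probability Near A Guarded Square

We return to the maze of Definition 2. The next lemma says that $u$ is almost constant along the circuit, and that it drops by a much larger amount on the way to the center.

**Lemma 4.** Suppose $B(z,s)$ is guarded and $B(z,21s)\subset B(0,N)\setminus\{0\}$. Let $\mathcal C$ be a circuit as in (G2), and let $M=\max_{\mathcal C}u$.

1. We have $u\le M$ inside $\mathcal C$. On $\mathcal C$ and on the neighbors of its cells, $u\ge(1-a_0e^{-t_s-\sqrt r})M$.
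2. If $M>0$, every path from outside $B(z,2s)$ to $B(z,s)$ visits a cell of $B(z,2s+1)$ at which $u<(1-a_0e^{-t_s})M$.

*Proof.* **Statement 1:** For $y$ inside $\mathcal C$, let $f(y)$ be the least probability of a collision before reaching $\mathcal C$. The goal is outside $\mathcal C$, so
$$u(y)\le(1-f(y))M.\tag{8}$$
From $\mathcal C$ or a neighboring cell, target successive cells of $\mathcal C$ until reaching one where $u=M$. This fails with probability at most
$$(41s)^2e^{-t_s-2\sqrt r}\le a_0e^{-t_s-\sqrt r}.$$

**Statement 2:** Suppose the claim fails. Consider the part of the path that starts at its last cell outside $B(z,2s)$. By (8), every cell $y$ of this part has $f(y)\le a_0e^{-t_s}$. The optimality equation for $f$ then gives $f(y')\le e^{-t_s}$ for all $y'\in B(y,1)$.

The square $B(y',R)$ lies inside $\mathcal C$, so $q_\omega(y')\le f(y')$. Thus all these cells are $t_s$-safe. Replacing each diagonal step by two axial steps contradicts (G1). ∎

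## 5. From Guarded Squares To Long Routes

### 5.1. A Fixed Loss At Every Scale

Let $m\ge100$ be a multiple of $10$. It is an absolute constant, fixed below. Set $\varrho_j=R(m+1)^j$ and $s_j=10\varrho_j$. Let $J$ be the number of indices $j\ge0$ with $s_j\le r^{9/8}$. For large $r$,
$$J\ge\frac{\log r}{9\log(m+1)}.\tag{9}$$

**Definition 6.** A *hole* is a guarded square $B(z,s_j)$ with $j<J$ and $B(z,21s_j)\subset B(0,N)\setminus\{0\}$.

Consider polygonal lines from $0$ to the complement of $B(0,N/2)$ whose vertices are cells outside all holes and whose edges have length at most $\varrho$. Let $\ell(\varrho)$ be the least Euclidean length of such a line, or $\infty$ if there is none.

**Proposition 4.** The constant $m$ can be chosen so that, for $N\ge r^2$, with probability at least $1-\exp(-N^{1/3})$,
$$\ell(\varrho_{j+1})\le\Big(1-\frac1{4(m+1)^2}\Big)\ell(\varrho_j)\qquad\text{for all }j<J.\tag{10}$$

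*Proof.* Fix $j$, write $\varrho=\varrho_j$ and $s=s_j$, and suppose (10) fails at $j$. Then $\ell(\varrho)<\infty$. Among the lines attaining it, choose one with the fewest vertices.

All its vertices but the last lie in $B(0,N/2)$. Nonconsecutive vertices are more than $\varrho$ apart, since otherwise we could take a shortcut. So every disc of radius $61s$ contains at most $K$ vertices, where $K$ is absolute and independent of $m$.

**Step 1: Most pieces are straight.** Cut the line at vertices into $n$ pieces with lengths in $[m\varrho,(m+1)\varrho)$ and a remainder shorter than $m\varrho$. Then
$$N/2\le\ell(\varrho)\le(n+1)(m+1)\varrho,$$
so $n\ge n_0:=N/(4(m+1)\varrho)$.

Call a piece *straight* if its length exceeds that of its chord by less than $\varrho/(m+1)$. Replacing every piece by its chord gives a line admissible for $\ell(\varrho_{j+1})$. If at least half of the pieces were not straight, this would save at least
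$$\frac{n\varrho}{2(m+1)}\ge\frac{\ell(\varrho)}{4(m+1)^2},$$
and (10) would hold. So more than $n/2$ pieces are straight.

A straight piece lies in an ellipse with foci at its ends and semi-minor axis less than $\varrho$. Each point of its chord is the orthogonal projection of a point of the piece. Each point of the chord is therefore within $2\varrho$ of a vertex of the piece.

**Step 2: Straight pieces force unguarded squares.** Form a *record* consisting of the cut vertices, rounded to the nearest points of $\varrho\mathbb Z^2$, and the list of straight pieces. For a given $n$, there are at most $[2(2m+5)^2]^n$ records.

Divide the rounded chord of each straight piece into $m/10$ equal parts. Round the interior division points to cells, and call these the *test cells*. They are determined by the record. Counted with multiplicity, they number at least $nm/40$.

Each test cell $z$ is within $4\varrho$ of a vertex of its piece, so $B(z,s)$ is not a hole. Test cells of the same piece are more than $8\varrho$ apart, so they correspond to different vertices. A vertex belongs to at most two pieces. Hence a disc of radius $60s$ contains at most $2K$ test cells.

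Discard the test cells within $60s$ of $0$. From the rest, greedily select cells more than $60s$ apart. We obtain at least $nm/(80K)-1$ test cells whose squares $B(z,21s)$ are disjoint and lie in $B(0,N)\setminus\{0\}$. For any such family of test cells, none of the squares $B(z,s)$ is guarded.

**Step 3: Union bound.** For each record that admits such a family, fix one deterministically. By Proposition 3 and independence, its squares are all unguarded with probability at most $(1-c_*)^{nm/(80K)-1}$. Choose $m$ so that
$$2(2m+5)^2(1-c_*)^{m/(80K)}\le e^{-1}.$$
Summing over records and over $n\ge n_0$, the failure probability at $j$ is $O(e^{-n_0})$. Since $n_0\ge cN^{7/16}$ and $J\le\log N$, summing over $j$ completes the proof. ∎

### 5.2. Planned & Executed Routes

**Proposition 5 (Main Result).** There is an absolute constant $\alpha>0$ with the following property. For every motion model there are $p_0,C_1>0$ such that, if $p\le p_0$ and $N\ge1/p$, then with probability at least $1-\exp(-N^{1/3})$ the maze satisfies both statements below for all starts $x\notin B(0,N)$.

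1. Every uphill path from $x$ to the goal has at least $Np^{-\alpha}$ steps. Moreover, every polygonal line from $x$ to the goal, with vertices on such a path and edges of length at most $p^{-1/2}$, has length at least $2Np^{-\alpha}$.
2. Assume also that $N\le\exp(p^{-1/6})$. Let $(X_k)$ start at $x$, have increments in $D$, and stop at the goal or at a blocked cell. Suppose that either
   - **(i)** it follows a policy of the motion model with success probability at least $u(x)-\exp(-C_1/\sqrt p)$, or
   - **(ii)** $u(X_k)$ is a submartingale.

   Then it reaches the goal within $Np^{-\alpha}$ steps with probability at most $\exp(-p^{-1/6})$.

*Proof.* Work on the event of Proposition 4, and set
$$\alpha=\frac1{144(m+1)^2\log(m+1)}.$$
By (9), (10) and $\ell(\varrho_J)\ge N/2$,
$$\ell(R)\ge\frac N2\exp\Big(\frac J{4(m+1)^2}\Big)\ge\frac N2\,r^{4\alpha}\ge2Np^{-\alpha}.\tag{11}$$

**Statement 1:** Suppose an uphill path from $x$ enters a hole. It must first visit the circuit of that hole, so $M>0$. By Lemma 4, it later visits a cell with a strictly smaller value of $u$, which is impossible. Uphill paths therefore avoid all holes. Both assertions follow from (11), because $\sqrt2\le r\le R$ and each step has length at most $\sqrt2$.

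**Statement 2:** Let $T=Np^{-\alpha}$. By (11), a trajectory that succeeds within $T$ steps must enter a hole. Fix one circuit for each hole. A cell lies inside at most $J(41r^{9/8})^2\le r^3$ of these circuits. Define
$$g_k=\big(u(X_k)-\mathbb E[u(X_{k+1})\mid X_0,\dots,X_k]\big)^+,\qquad\Delta=\mathbb E\sum_kg_k.$$
In case (ii), $\Delta=0$. In case (i), $u(X_k)$ is a supermartingale and the robot stops almost surely. Thus $\Delta$ equals $u(x)$ minus the success probability, and $\Delta\le e^{-C_1r}$.

Put $u_0=e^{-r}$ in case (i) and $u_0=0$ in case (ii). The probability of visiting a cell with $u\le u_0$ and then succeeding is at most $u_0$. In case (ii), this holds because no free path joins such a cell to the goal. It therefore remains to consider holes with $M>u_0$.

For such a hole, consider an excursion that begins with a step from $\mathcal C$ to its inside and ends on return to $\mathcal C$ or at a collision. By Lemma 4, the process $1-u(X_k)/M$ is nonnegative during the excursion and starts at no more than $a_0e^{-t_s-\sqrt r}$. To enter the hole, it must exceed $a_0e^{-t_s}$. Its conditional mean increments are at most $g_k/M$.

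By optional stopping, the conditional probability that the excursion enters the hole is at most
$$e^{-\sqrt r}+\frac{e^{t_s}}{a_0M}\;\mathbb E\Big[\sum_{k\text{ in the excursion}}g_k\ \Big|\ \text{history at its start}\Big].$$
Sum over all holes and all excursions begun by time $T$, and use $t_s\le4C_0r+1$. The probability of success by time $T$ is at most
$$e^{-r}+r^3Te^{-\sqrt r}+Cr^3e^{(4C_0+1)r}\Delta.$$
Take $C_1=4C_0+2$. Since $T\le r\exp(r^{1/3})$, this is at most $\exp(-r^{1/3})$ for large $r$. ∎

**Remark 3.** Let $\|x\|=N+1$. Taking $\varepsilon=r^{-1/2}$ in Proposition 1 shows that, with probability tending to one as $p\to0$, the shortest route has $(1+o(1))N$ steps. Every uphill route is then at least $(1-o(1))p^{-\alpha}$ times as long.

Suppose also that $N\le\exp(p^{-1/6})$. The same choice of $\varepsilon$ gives $u(x)\to1$, so the recursion mentioned in Remark 2 does not affect these routes. Taking $\varepsilon$ fixed instead gives, with probability $1-O(\varepsilon)$, a policy within $\exp(-c\varepsilon/\sqrt p)$ of optimal that uses $O(N)$ expected steps. Hence the tolerance in case (i) cannot be relaxed to $\exp(-o(1/\sqrt p))$.

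**Remark 4.** Case (ii) covers the execution rule of [2, Section 6] applied to $u$. There the robot attempts to move to a best neighbor. Suppose that this move is made with probability $\gamma$, and that the uncontrollable move $d$ occurs with probability $\tilde\pi(d)$. This replaces the supervisor's average over enabled moves and self-loops by a maximum, so $u(X_k)$ is a submartingale.

## 6. Summary & Future Research

Under fixed symmetric noise in all eight directions, no constant bounds the relative detour of safest routes in sparse planar random mazes. For distances of at least $1/p$, it grows at least as a power of $1/p$. Without noise, the steepest $\nu^\star$ route is within a factor $8$ of the shortest.

The mechanism is that the maze, with no tuning of parameters, contains guarded squares at a logarithmic number of scales. Each scale costs the route a fixed factor in length.

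The result is asymptotic. The proof gives very small values of $\alpha$ and $p_0$, so it makes no numerical prediction for the particular maze of [2].

### 6.1. Future Work

1. **The true exponent.** A self-avoiding path in the maze has $O(N^2)$ steps. For $N=\lceil1/p\rceil$, the relative detour of such an uphill path therefore lies between two powers of $1/p$. We have not proved a polynomial upper bound that is uniform in $N$.
2. **Weak control.** We fix $\gamma$ before letting $p$ tend to $0$. The shortening observed in [2] for small $\gamma$ lies outside this regime.
3. **Higher dimensions.** Lemma 4 uses the fact that a circuit separates the plane. Configuration spaces that include a heading or an altitude need a further argument.
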